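# On the conditions for one absolute moment to identify symmetric independent sources: four sources are enough, three are not

Claude

*Autonomous unpublished manuscript*

## Abstract

Caiafa proposed *generic absolute (GA) moments* $E|\mathbf w^T\mathbf X|^\beta$ as objective functions for blind source separation. His guarantee is local, and he left the choice of $\beta$ open. In this article, we determine when one such moment identifies the mixing matrix. We consider invertible mixtures of $n$ independent sources with even densities, finite variances and finite moments of order $\beta$, at most one source being Gaussian. If $\beta>0$ is not an even integer and $n\ge4$, the GA moment of this single order, as a function of $\mathbf w$, determines the mixing matrix up to permutation and scaling. Neither a genericity assumption nor the covariance matrix is needed. The number four cannot be lowered: for every $\beta>0$ we give explicit counterexamples with two and with three sources. The two-source example survives whitening, whereas the three-source example concerns the GA moment alone. The positive result extends to sources made dependent by a common random gain. Under the *linear conditional expectation (LCE)* law alone, no finite set of orders is sufficient.

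**Keywords:** Blind source separation (BSS), Independent component analysis (ICA), Generic absolute (GA) moments, Identifiability, Darmois–Skitovich theorem, Reflection groups

## 1 Introduction

In blind source separation (BSS), one observes

$$\mathbf X=\mathbf A\mathbf S,\tag{1}$$

where the *sources* $\mathbf S=(S_1,\dots,S_n)^T$ and the invertible *mixing matrix* $\mathbf A$ are unknown. If the sources are independent and at most one is Gaussian, the law of $\mathbf X$ determines $\mathbf A$ up to permutation and scaling of its columns [2]. Separation methods usually work with much less than the whole law, namely with one objective function of the output $\mathbf w^T\mathbf X$. Caiafa [1] proposed the *GA moment*

$$\mu_\beta(\mathbf w;\mathbf X)=E|\mathbf w^T\mathbf X|^\beta,\qquad \beta>0.\tag{2}$$

He showed that, among unit-variance mixtures, the sources are stationary points of (2) when they are independent or obey the LCE law $E[S_i|S_j]=\rho_{ij}S_j$.

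In this work, we ask whether the function (2), known exactly for one order $\beta$, determines $\mathbf A$. If it does not, no method based on that function alone can always succeed. For symmetric independent sources with densities and finite variances, we answer this question for every $\beta>0$ and every $n$.

This article is organized as follows. Section 2 describes the reflections that preserve a GA moment, and Section 3 studies pairs of identically distributed sources. Section 4 proves identifiability for $n\ge4$, and Section 5 proves that this bound is sharp. Dependent sources are treated in Section 6 and conclusions are drawn in Section 7.

### Notation and assumptions

We call $\mathbf S$ *admissible* if its components are independent, have even probability density functions (pdfs), and satisfy $E S_i^2<\infty$ and $E|S_i|^\beta<\infty$. We write $\mathbf e_i$ for the coordinate vectors. The letter $C$ denotes a positive constant that may change from line to line. We use four classical facts.

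**(F1)** If $\beta>0$ is not an even integer, a finite even measure $\nu$ on the unit sphere is determined by the function $\mathbf w\mapsto\int|\mathbf w^T\boldsymbol\theta|^\beta d\nu(\boldsymbol\theta)$ [11]. Consequently, if $\mu_\beta(\cdot\,;\mathbf V)=\mu_\beta(\cdot\,;\mathbf V')<\infty$, then $Eh(\mathbf V)=Eh(\mathbf V')$ for every even Borel function $h$ that is homogeneous of degree $\beta$ and bounded on the sphere.

**(F2)** (Darmois–Skitovich [3].) If the $S_i$ are independent and $\sum a_iS_i$ is independent of $\sum b_iS_i$, then every $S_i$ with $a_ib_i\ne0$ is Gaussian.

**(F3)** A signed measure on $(0,\infty)^d$ is determined by its Mellin transform on any open set of exponents where the transform converges absolutely. If $u_0=\sup\{u:E|U|^u<\infty\}$ is positive and finite, then $u_0$ is a singular point of $u\mapsto E|U|^u$ (Landau's theorem) [12].

**(F4)** In an irreducible finite real reflection group of rank at least three, a product of two reflections has order at most five. This follows from the classification, because two reflections lie in a parabolic subgroup of rank two [13].

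### A motivation for this work: the choice of the order

An even order cannot work for all sources. Indeed, a non-Gaussian even pdf can share any finite number of integer moments with the Gaussian, and then (2) depends only on $\|\mathbf w\|$. Likewise, identification from a fixed cumulant tensor requires a genericity condition on the sources [4,5]. It might therefore seem that the order must always be adapted to the sources. We show that, for admissible sources and $n\ge4$, the even integers are the only orders that can lose the mixing matrix.

### Relationship with previous works and new contributions

The closest earlier result is due to Braverman [6] (see also [7], Chapter 4). If three i.i.d. variables have a moment (2) of non-even order that depends only on $\|\mathbf w\|$, then they are Gaussian. Letac [8] proved a related theorem for vectors whose direction is uniformly distributed, and Laha's example [9] shows that two variables are not enough in that setting. Both theorems compare an independent model with a rotation-invariant one.

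Identifiability requires comparing two arbitrary independent models, and we find that the threshold then moves from three to four. To our knowledge, both the identifiability theorem and the three-source example are new.

Several ingredients are borrowed. Recovering a lost scale from an additional independent variable is an idea found in Kotlarski [10] and Braverman [6]. Sign symmetry was used for identification by Mesters and Zwiernik [4]. Our two-source example adapts Laha's density to the order $\beta$.

## 2 Reflections that preserve a GA moment

In this section, $n\ge4$ and $\beta>0$ is not an even integer. The vectors $\mathbf S,\mathbf S'$ are admissible, at most one $S_i$ is Gaussian, and

$$\mu_\beta(\cdot\,;\mathbf S)=\mu_\beta(\cdot\,;\mathbf B\mathbf S')\tag{3}$$

for an invertible matrix $\mathbf B$. Let $\mathcal G$ be the group of invertible matrices $\mathbf T$ such that $\mu_\beta(\mathbf T^T\mathbf w;\mathbf S)=\mu_\beta(\mathbf w;\mathbf S)$ for all $\mathbf w$. A unit vector $\mathbf r$ is called a *root* if the reflection $\sigma_{\mathbf r}=\mathbf I-2\mathbf r\mathbf r^T$ belongs to $\mathcal G$.

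**Lemma 1.** *(Normalization): After rescaling the components of $\mathbf S$ and $\mathbf S'$, the group $\mathcal G$ is a closed subgroup of $O(n)$, the matrix $\mathbf B$ is orthogonal, and the $\mathbf e_i$ and the columns of $\mathbf B$ are roots.*

*Proof.* The function $\mu_\beta(\mathbf w;\mathbf S)$ is continuous and lies between two positive multiples of $\|\mathbf w\|^\beta$. Hence $\mathcal G$ is compact and preserves an inner product. Since $\mathcal G$ contains every $\sigma_{\mathbf e_i}$, this inner product is diagonal, and rescaling $\mathbf S$ makes it standard.

By (3) and the symmetry of $\mathbf S'$, the group also contains $\mathbf B\sigma_{\mathbf e_j}\mathbf B^{-1}$. This orthogonal map reverses column $j$ of $\mathbf B$ and fixes the other columns. Thus the columns are mutually orthogonal, and rescaling $\mathbf S'$ makes them unit vectors. □

We adopt this normalization from now on.

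**Lemma 2.** *(Roots with a zero coordinate): Such a root is either $\pm\mathbf e_i$ or $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$. In the second case, $S_i$ and $S_j$ have the same law.*

*Proof.* Let $I$ be the support of the root $\mathbf r$, and take $l\notin I$. Apply (F1) to $\mathbf S$ and $\sigma_{\mathbf r}\mathbf S$ with

$$h(\mathbf x)=|\boldsymbol\xi^T\mathbf x|^s|x_l|^{\beta-s},$$

where $\boldsymbol\xi$ is supported on $I$ and $0<s<\beta$. By independence the factor $E|S_l|^{\beta-s}$ cancels, leaving $E|\boldsymbol\xi^T\sigma_{\mathbf r}\mathbf S|^s=E|\boldsymbol\xi^T\mathbf S|^s$.

By (F3) and symmetry, these two projections have the same law for every $\boldsymbol\xi$. Hence $(\sigma_{\mathbf r}\mathbf S)_I$ has the law of $\mathbf S_I$, and its components are independent.

Suppose that $|I|\ge3$, or that $|I|=2$ and the nonzero $r_i^2$ differ from $1/2$. Then every column of $\sigma_{\mathbf r}$ indexed by $I$ has at least two nonzero entries. By (F2), all the sources in $I$ are Gaussian, which is excluded. In the remaining case with $|I|=2$, the reflection exchanges the two coordinates up to sign. □

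**Lemma 3.** *(Roots with no zero coordinate): Such a root can exist only if $n=4$, and it then has the form $(\pm1,\pm1,\pm1,\pm1)^T/2$.*

*Proof.* Let $\mathbf r$ be such a root and write $r_i=\cos\theta$. In the plane spanned by $\mathbf r$ and $\mathbf e_i$, all unit vectors at angles $j\theta$ from $\mathbf e_i$, $j\in\mathbb Z$, are roots. So are their limits.

The unit vectors of this plane orthogonal to $\mathbf e_i$ have exactly $n-1\ge3$ nonzero coordinates. By Lemma 2 they are not roots. Therefore $\theta/\pi$ is rational with an odd denominator. In particular, the set of all roots is countable.

This set is in fact finite. Otherwise there would be pairs of distinct roots at angles tending to zero. Each pair generates roots along a great circle, spaced by at most that angle. A limit of these circles would consist entirely of roots, contradicting countability.

The reflections in $\mathcal G$ therefore generate a finite group. It is irreducible, because $\mathbf r$ is not orthogonal to any $\mathbf e_i$. By (F4), the denominator of $\theta/\pi$ is $3$ or $5$, so

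$$r_i^2\in\Big\{\tfrac14,\ \tfrac{3+\sqrt5}{8},\ \tfrac{3-\sqrt5}{8}\Big\}.$$

Since $\sum r_i^2=1$, the two irrational values occur equally often, and each such pair contributes $3/4$. One pair would force $n=3$. Hence there is no pair and $n=4$. □

## 3 Sums and differences of identically distributed sources

The roots that remain involve sums and differences of two sources. Let $(U_1,U_2)$ be an admissible *i.i.d. pair* with marginal pdf $f$. Put $Y=U_1+U_2$ and $Z=U_1-U_2$, and define

$$\mu(u)=E|U_1|^u,\qquad M(s,t)=E|Y|^s|Z|^t,\qquad N(s,t)=\partial_s\partial_t\log M(s,t).\tag{4}$$

Let $u_0=\sup\{u:\mu(u)<\infty\}$, so that $u_0\ge\max(2,\beta)$. The law of $(Y,Z)$ is invariant under exchange of its coordinates and under a sign change of either one.

**Lemma 4.** *(One pair): Suppose that $N(s,t)$ depends only on $s+t$ for $s,t>0$, $s+t<\beta$. Then*

$$M(s,t)=m(s)\,m(t)\,e^{\psi(s+t)}\qquad(\operatorname{Re}s,\operatorname{Re}t>0,\ \operatorname{Re}(s+t)<u_0),\tag{5}$$

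*where $m$ and $\psi$ are analytic in the strip $0<\operatorname{Re}u<u_0$, with $m>0$ and $\psi$ real on $(0,u_0)$. Moreover:*

*(a) If $N\equiv0$, the pair is Gaussian.*

*(b) If $u_0=\infty$, then $\log m$ is strictly convex and $\log\mu(u)=O(u\log u)$ as $u\to\infty$.*

*(c) If $u_0<\infty$, then $m(s)m(u_0-s)$ is constant and $f(x)=C(1+\lambda x^2)^{-k/2}$, with $\lambda>0$ and $k=u_0+1$.*

*Proof.* On the real triangle $s,t>0$, $s+t<u_0$, the function $\log M$ is real analytic and symmetric. Thus $N=\psi''(s+t)$ on the whole triangle for some real analytic $\psi$. Integration gives (5) for real arguments.

We claim that $M(s,u-s)$ does not vanish identically in $s$ for any $u$ in the strip. Suppose it did. Fourier uniqueness in the variable $\log|Y/Z|$ would give $E[|Z|^ug(|Y/Z|)]=0$ for every bounded Borel $g$ with compact support in $(0,\infty)$. By dominated convergence, $EH(|Y|,|Z|)=0$ for every $H$ that is homogeneous of degree $u$ and bounded on the unit circle. The numbers $|Y|,|Z|$ determine the unordered pair $\{|U_1|,|U_2|\}$, so we may take

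$$H=|U_1|^a|U_2|^{u-a}+|U_2|^a|U_1|^{u-a}.$$

This gives $\mu(a)\mu(u-a)=0$ for $0<\operatorname{Re}a<\operatorname{Re}u$. That is impossible, since the zeros of $\mu$ are isolated.

Every line $s+t=u$ therefore contains points at which the meromorphic function $N$ is analytic. Since $(\partial_s-\partial_t)N=0$, the function $\psi''$, and hence $\psi$, continues analytically to the strip. The formula $m(s)=M(s,t)e^{-\psi(s+t)}/m(t)$, with small $t>0$, continues $m$. This proves (5).

For later use, note that on the real triangle

$$(\log m)''(s)+(\log m)''(t)=(\partial_s-\partial_t)^2\log M(s,t)>0.\tag{6}$$

Indeed, this is the variance of $\log|Y/Z|$ under the normalized weight $|Y|^s|Z|^t$.

If $N\equiv0$, then $M(s,t)=M(s,0)M(0,t)$, and $|Y|,|Z|$ are independent by (F3). By sign symmetry $Y$ and $Z$ are independent, and (F2) proves (a). Parts (b) and (c) are proved in Appendices 1 and 2. □

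**Lemma 5.** *(Two pairs): Suppose that two admissible i.i.d. pairs satisfy*

$$N_1(s,t)+N_2(s',t')=0\quad\text{whenever } s,t,s',t'>0,\ \ s+t+s'+t'=\beta.\tag{7}$$

*Then Lemma 4 applies to both. If both have finite moments of all orders, they are Gaussian.*

*Proof.* The first assertion is immediate. Suppose that all moments are finite. Then $\psi_1,\psi_2$ are analytic in the right half-plane, and $\psi_1(u)+\psi_2(\beta-u)$ is affine by (7). Thus both extend to entire functions.

Fix $0<\delta<\beta/3$. Put $b=(\beta-3\delta)/2>0$ and $h_j(s)=\psi_j(s+2\delta)-\psi_j(s+\delta)$. Up to additive constants,

$$h_1(s)=h_2(2b-s),\qquad \operatorname{Re}h_j(s)=\log|M_j(s,2\delta)|-\log|M_j(s,\delta)|,\tag{8}$$

the second identity holding almost everywhere in $\operatorname{Re}s>0$.

Let $G$ be any of the functions $M_j(\cdot,\delta)$ and $M_j(\cdot,2\delta)$, and let $R$ be large. By Lemma 4(b), $\log|G|\le CR\log R$ on the disc $|s-R|<R$. At its centre, $\log G(R)\ge-CR$, since $|Y|$ and $|Z|$ exceed a fixed positive number with positive probability. The sub-mean-value inequality therefore gives

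$$\iint_{|s-R|<R}\big|\log|G|\big|\le CR^3\log R.$$

This disc contains $\{\operatorname{Re}s\ge b,\ |s|^2<2bR\}$. By (8), the integral of $|\operatorname{Re}h_1|$ over $|s|<r$ grows at most polynomially in $r$. Since $\operatorname{Re}h_1$ is harmonic, $h_1$ is a polynomial.

Applying this to two incommensurable values of $\delta$, we see that a high derivative of $\psi_1$ has two incommensurable periods. Hence $\psi_1$ is a polynomial, and so is $\psi_2$.

On the positive axis, (8) gives $h_j(s)=O(s\log s)$. Thus $\psi_j''$ is a constant $\gamma_j$, and $\gamma_1+\gamma_2=0$ by (7). If some $\gamma_j$ were positive, the convexity of $\log m_j$ would give $\log M_j(s,s)\ge2\gamma_js^2-Cs$ for large $s$, contrary to Lemma 4(b). So $\gamma_1=\gamma_2=0$, and Lemma 4(a) applies. □

## 4 Independent sources case

**Theorem 1.** *(Four sources are enough): Let $n\ge4$ and let $\beta>0$ not be an even integer. Let $\mathbf S,\mathbf S'$ be admissible, with at most one Gaussian component in $\mathbf S$, and let $\mathbf A,\mathbf A'$ be invertible. If*

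$$E|\mathbf w^T\mathbf A\mathbf S|^\beta=E|\mathbf w^T\mathbf A'\mathbf S'|^\beta\quad\text{for all }\mathbf w\in\mathbb R^n,$$

*then $\mathbf A^{-1}\mathbf A'$ is the product of a permutation matrix and a diagonal matrix.*

*Proof.* Put $\mathbf B=\mathbf A^{-1}\mathbf A'$ and normalize as in Lemma 1. All exponents $s_i$ below are positive and sum to $\beta$.

*Step 1: every root has a zero coordinate.* Suppose otherwise. By Lemma 3, $n=4$, and by sign changes all the vectors $(\pm1,\pm1,\pm1,\pm1)^T/2$ are roots.

The product of the reflections with roots $(1,-1,1,-1)^T/2$ and $(1,-1,-1,1)^T/2$ is the permutation $(12)(34)$. Apply (F1) to this permutation with $h=\prod|x_i|^{s_i}$ and $s_3=s_4$. It follows that $E|S_1|^s/E|S_2|^s$ is constant for small $s>0$. Its limit at zero is one, so $S_1$ and $S_2$ have the same law. The other double transpositions show in the same way that all four sources are i.i.d. In particular, they are not Gaussian.

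The reflection $\sigma$ with root $(1,-1,-1,-1)^T/2$ exchanges $x_1-x_2$ with $x_3+x_4$, and fixes $x_1+x_2$ and $x_3-x_4$. Hence (F1) gives

$$M(s_1,s_2)M(s_3,s_4)=M(s_1,s_3)M(s_2,s_4).\tag{9}$$

Take logarithms and apply $(\partial_1-\partial_2)(\partial_3-\partial_4)$, which is tangent to the hyperplane $\sum s_i=\beta$. We obtain $N(s_1,s_3)+N(s_2,s_4)=0$. Lemma 5 forces $u_0<\infty$, and Lemma 4(c) gives $f(x)=C(1+\lambda x^2)^{-k/2}$ with $k\ge\beta+1$.

For this pdf, define

$$g(\mathbf x)=\int_0^\infty t^{3+\beta}\prod_{i=1}^4 f(tx_i)\,dt.$$

Polar coordinates and (F1) show that $g\circ\sigma=g$ almost everywhere. However, $\sigma$ maps $(2,0,0,0)^T$ to $(1,1,1,1)^T$, and $1+4\lambda t^2<(1+\lambda t^2)^4$ implies

$$g(2,0,0,0)>g(1,1,1,1).$$

The function $g$ is lower semicontinuous by Fatou's lemma, and it is finite and continuous at $(1,1,1,1)$. So $g>g\circ\sigma$ on an open set, a contradiction.

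*Step 2: reduction to blocks.* By Step 1 and Lemma 2, every column of $\mathbf B$ has the form $\pm\mathbf e_i$ or $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$. These columns are an orthonormal basis. Thus the indices split into blocks of two kinds:

- singletons, on which the two bases agree up to sign;
- i.i.d. pairs, on which the new coordinates are $Y/\sqrt2$ and $Z/\sqrt2$ up to sign and order.

We must show that there is no pair. Label the columns of $\mathbf B$ according to the blocks, and define for each block $J$

$$c_J=\frac{E\prod_{j\in J}|(\mathbf B^T\mathbf S)_j|^{s_j}}{\prod_{j\in J}E|S'_j|^{s_j}}.$$

By (3), (F1) and independence, $\prod_Jc_J=1$. There are at least two blocks, so $c_J$ depends only on $u_J=\sum_{j\in J}s_j$. For a pair block, $N_J=(\log c_J)''(u_J)$. Moreover,

$$\sum_J\log c_J(u_J)=0\quad\text{whenever }\sum_Ju_J=\beta.\tag{10}$$

*Step 3: at least three blocks.* Suppose that block 1 is a pair. Applying $(\partial_{u_1}-\partial_{u_2})(\partial_{u_1}-\partial_{u_3})$ to (10) gives $N_1\equiv0$. By Lemma 4(a), two sources are Gaussian, which is excluded.

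*Step 4: exactly two blocks.* Now $n=4$, both blocks are pairs, and (10) gives (7). The sources are not Gaussian, so by Lemma 5 one pair has $u_0<\infty$. By Lemma 4(c), its function $m$ satisfies

$$(\log m)''(u_0/2)=0.\tag{11}$$

Let $S'_j$ be a source of the second model in this block. Comparing (5) with the definition of $c_J$ shows that $\log m(s)-\log E|S'_j|^s$ is affine on $(0,\beta)$. Since $m$ is analytic on $(0,u_0)$, (F3) shows that $E|S'_j|^s$ is finite there and that the identity persists. But $\log E|S'_j|^s$ has a strictly positive second derivative, because $S'_j$ has a pdf. This contradicts (11).

All blocks are therefore singletons. □

## 5 Some particular cases: two and three sources

**Theorem 2.** *(Three sources are not enough): Let $\beta>0$ and $n\in\{2,3\}$. There are admissible $\mathbf S,\mathbf S'$ with no Gaussian component, and invertible $\mathbf A,\mathbf A'$, such that $\mu_\beta(\cdot\,;\mathbf A\mathbf S)=\mu_\beta(\cdot\,;\mathbf A'\mathbf S')$, although $\mathbf A^{-1}\mathbf A'$ is not a scaled permutation. For $n=2$, both observed vectors can have the identity covariance matrix.*

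*Proof.* (1) *Two sources with a constant GA moment.* Let $S_1,S_2$ be i.i.d. with pdf

$$f(x)=C(1+x^4)^{-1-\beta/4}.\tag{12}$$

Their absolute moments are finite for $0\le s<\beta+3$, and

$$E|S_1|^s=C\,\Gamma\Big(\frac{s+1}4\Big)\Gamma\Big(\frac{\beta+3-s}4\Big).$$

The duplication formula gives, for $0<s<\beta$,

$$E|S_1|^s|S_2|^{\beta-s}=C\,\Gamma\Big(\frac{s+1}2\Big)\Gamma\Big(\frac{\beta-s+1}2\Big).$$

Up to a constant, this is also the value for two independent standard Gaussians. The left side is the Mellin transform of $|S_1/S_2|$ under the weight $|S_2|^\beta$. By (F3) and sign symmetry, the expectations of functions homogeneous of degree $\beta$ are proportional in the two models. In particular,

$$\mu_\beta(\mathbf w;\mathbf S)=C\|\mathbf w\|^\beta.$$

Rescale the sources to unit variance. We can then take $\mathbf S'=\mathbf S$, $\mathbf A=\mathbf I$, and let $\mathbf A'$ be any rotation that is not a signed permutation.

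(2) *Two sinusoids and a third source.* Let $\Theta_1,\Theta_2$ be independent uniform angles, and put

$$S_1=\cos(\Theta_1+\Theta_2),\qquad S_2=\cos(\Theta_1-\Theta_2).$$

The two phases are independent and uniform modulo $2\pi$, so $S_1,S_2$ are i.i.d. with the arcsine pdf. Their sum and difference are

$$Y=2\cos\Theta_1\cos\Theta_2,\qquad Z=-2\sin\Theta_1\sin\Theta_2.$$

Let $R_1,R_2$ be Rayleigh variables, independent of each other and of the angles, and put $R=R_1R_2$. The four variables $R_j\cos\Theta_j$, $R_j\sin\Theta_j$ are independent standard Gaussians. Hence $RY$ *and* $RZ$ *are independent*, each being twice a product of two standard Gaussians.

Let $T$ be uniform on $[-1,1]$, and let $\widetilde R$ have the law of $R$ reweighted by $R^\beta/ER^\beta$. Take these two variables independent of each other and of everything above, and set $S_3=T/\widetilde R$. Since $ER^u=2^u\Gamma(1+u/2)^2$ for $u>-2$, the positive moments of $|S_3|$ are finite exactly below the order $\beta+2$. So $\mathbf S$ is admissible and has no Gaussian component. For every $\mathbf w$,

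$$E|w_1RY+w_2RZ+w_3T|^\beta=E\big[R^\beta|w_1Y+w_2Z+w_3T/R|^\beta\big]=ER^\beta\cdot E|w_1Y+w_2Z+w_3S_3|^\beta.$$

The claim therefore holds with

$$\mathbf S'=(ER^\beta)^{-1/\beta}(RY,RZ,T)^T,\qquad\mathbf A'=\mathbf I,\qquad\mathbf A=\begin{pmatrix}1&1&0\\1&-1&0\\0&0&1\end{pmatrix}.\qquad□$$

The second example explains the threshold. A random factor turns the sum and difference of two sinusoids into independent variables, and a single additional source can absorb that factor. Steps 3 and 4 above show that two or more additional sources cannot.

## 6 Relaxing independence

Unit-variance sources whose joint law is invariant under each coordinate sign change obey the LCE law with $\rho_{ij}=0$. This includes the normalized components of $\gamma\mathbf S$, where $\mathbf S$ is admissible and $\gamma$ is an independent common gain with finite variance.

**Theorem 3.** *(Dependent sources):*

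*(a) Theorem 1 remains true for the models $\gamma\mathbf A\mathbf S$ and $\gamma'\mathbf A'\mathbf S'$, where $\gamma,\gamma'$ are positive random gains, independent of the respective sources, with finite moments of order $\beta$.*

*(b) For every $n\ge2$ and every finite set of positive orders, there are uncorrelated unit-variance LCE sources whose law is not rotation invariant, but whose GA moments of all those orders depend only on $\|\mathbf w\|$.*

*Proof.* (a) The gain multiplies (2) by $E\gamma^\beta$, which can be absorbed into the scale of the sources.

(b) Let $\phi_n$ be the standard Gaussian pdf. Let $h$ be a nonconstant continuous function on the sphere that is even in each coordinate. Choose a nonzero smooth function $a$, compactly supported in $(0,\infty)$, that is orthogonal to $r^{n-1+u}e^{-r^2/2}$ for $u=0$, $u=2$ and each prescribed order. For small $\varepsilon>0$,

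$$\phi_n(\mathbf x)\big[1+\varepsilon\,a(\|\mathbf x\|)\,h(\mathbf x/\|\mathbf x\|)\big]$$

is a sign-symmetric pdf that is not rotation invariant. Integration in polar coordinates shows that its covariance and its prescribed GA moments are those of $\phi_n$. □

## 7 Conclusions and discussion

Consider $n\ge2$ admissible sources, at most one of them Gaussian. The GA moment of order $\beta>0$ identifies every invertible mixture of such sources **if and only if $n\ge4$ and $\beta$ is not an even integer**. For these sources, the local guarantee of [1] can thus be complemented by a global identifiability statement in exactly this range. The LCE law alone permits no such statement.

These results concern the information contained in the whole function (2). They do not imply that a local search finds the sources. Spurious extrema are known for several other objective functions [14,15].

Two questions remain open. First, our proof uses the symmetry of the sources in an essential way. Second, the two models in the three-source example have different covariance matrices when $\beta\ne2$. If the covariance is supplied together with (2), as it is after whitening, four sources remain sufficient and two remain insufficient, but we have not decided the case of three.

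## Appendix 1

We prove Lemma 4(b). Taking $s=t$ in (6) shows that $\log m$ is strictly convex on $(0,\infty)$. By (5), for $u>3$,

$$\frac{M(u-1,1)M(u-3,3)}{M(u-2,2)^2}\ge\frac{m(1)m(3)}{m(2)^2}>1.\tag{13}$$

Suppose that $[\log\mu(u)-2\log\mu(u/2)]/u\to\infty$ along a sequence $u\to\infty$. Put

$$L=\max(|U_1|,|U_2|),\qquad\rho=\min(|U_1|,|U_2|)/L,\tag{14}$$

and fix $0<\varepsilon<1$. For $t=0,1,2,3$, the contribution of the event $\{\rho>\varepsilon\}$ to $M(u-t,t)$ is at most

$$(2/\sqrt\varepsilon)^uE|U_1U_2|^{u/2}=(2/\sqrt\varepsilon)^u\mu(u/2)^2=o(\mu(u))$$

along that sequence. On the complementary event, $|Z/Y|$ lies between $(1-\varepsilon)/(1+\varepsilon)$ and its reciprocal. Also, $M(u,0)\ge\mu(u)$ by Jensen's inequality.

Since $\varepsilon$ is arbitrary, $M(u-t,t)/M(u,0)\to1$ for $t=1,2,3$. This contradicts (13). Hence $\log\mu(u)\le2\log\mu(u/2)+Cu$ for all large $u$, and iteration gives $\log\mu(u)\le Cu\log u$. The lower bound $\log\mu(u)\ge-Cu$ is immediate.

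## Appendix 2

We prove Lemma 4(c). Write $u=s+t$ and use the notation (14). Averaging over the signs gives $M(s,t)=E[L^uh(\rho)]$, where

$$h(\rho)=\tfrac12\big[(1+\rho)^s(1-\rho)^t+(1-\rho)^s(1+\rho)^t\big]=1+\tfrac12\big((s-t)^2-u\big)\rho^2+O(\rho^4).\tag{15}$$

The estimate is uniform for $0\le\rho\le1$ and locally uniform for $\operatorname{Re}s,\operatorname{Re}t>0$. We also have

$$E[L^v\rho^\eta]\le2\mu(v-\eta)\mu(\eta),\qquad0\le\eta\le v.\tag{16}$$

*The first singularity.* Since $2\mu(u)=E[L^u(1+\rho^u)]$, we can write

$$M(s,t)=2\mu(u)+K(s,t),\qquad K(s,t)=E\big[L^u(h(\rho)-1-\rho^u)\big].\tag{17}$$

The last integrand is $O(L^{\operatorname{Re}u}\rho^\eta)$ for every $\eta\le\min(2,\operatorname{Re}u)$. By (16) and the finite variance, $K$ is analytic for $\operatorname{Re}s,\operatorname{Re}t>0$ and $\operatorname{Re}u<u_0+2$.

For small real $d\ne0$, put

$$\Delta(u,d)=K(\tfrac u2+d,\tfrac u2-d)-K(\tfrac u2,\tfrac u2),\qquad D(u,d)=m(\tfrac u2+d)\,m(\tfrac u2-d)-m(\tfrac u2)^2.$$

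Both functions are analytic near $u=u_0$, and $D(\cdot,d)\not\equiv0$ by (6). For $2|d|<\operatorname{Re}u<u_0$, equation (5) gives

$$\Delta(u,d)=e^{\psi(u)}D(u,d).\tag{18}$$

Thus $e^\psi$ continues meromorphically near $u_0$, and by (17) so does $\mu$. By (F3), $\mu$ has a pole there. It follows that $u_0>2$, and that $\mu(u)$ and $e^{\psi(u)}$ tend to infinity as $u\uparrow u_0$.

Now (18) forces $D(u_0,d)=0$. By analytic continuation,

$$m(s)m(u_0-s)=m(u_0/2)^2.\tag{19}$$

*The second singularity.* Fix $2<\eta<\min(4,u_0)$. We have $E[L^u(\rho^2+\rho^{u-2})]=2\mu(2)\mu(u-2)$. Hence, for real $u$ just below $u_0+2$, (15) shows that

$$K(s,t)-\big((s-t)^2-u\big)\mu(2)\mu(u-2)$$

is the expectation of a quantity that is $O(L^u\rho^\eta)$. By (16), this expectation stays bounded. Consequently,

$$\Delta(u,d)=4d^2\mu(2)\mu(u-2)+O(1)\qquad(u\uparrow u_0+2).$$

By (18), $\Delta(u,d)D(u,d')=\Delta(u,d')D(u,d)$. Since $u_0+2<2u_0$, this identity continues analytically to $u<u_0+2$ for small $d,d'$, and $D$ is analytic at $u_0+2$. Dividing by $\mu(u-2)$ and taking the limit shows that $D(u_0+2,d)$ is a constant multiple of $d^2$.

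Set $s=u_0/2-1+d$ and use (19). We obtain

$$m(s+2)=q(s)m(s),\qquad q(s)=q_0+q_1(s+1-u_0/2)^2,\qquad q_0>0.$$

By analytic continuation and (5),

$$q(t)M(s+2,t)=q(s)M(s,t+2)\qquad(\operatorname{Re}s,\operatorname{Re}t>0,\ \operatorname{Re}(s+t)<u_0-2).\tag{20}$$

If $q_1=0$, then (F3) gives $Y^2=Z^2$ almost surely, which is impossible for a pair with a pdf. We may therefore divide (20) by $q_1$ and take $q$ monic.

*A differential equation for the pdf.* Let $p$ be the pdf of $(Y,Z)$. Mellin inversion of smooth compactly supported test functions, together with sign symmetry, turns (20) into

$$Y^2q(-Z\partial_Z-1)\,p=Z^2q(-Y\partial_Y-1)\,p$$

in the sense of distributions on $\{YZ\ne0\}$. Here

$$q(-Z\partial_Z-1)=Z^2\partial_Z^2+kZ\partial_Z+\kappa,$$

with $k=u_0+1>3$ and a constant $\kappa$. In the coordinates $Y=x+y$, $Z=x-y$, this reads

$$\Big[\partial_x\partial_y+k\,\frac{x\partial_y-y\partial_x}{x^2-y^2}-\frac{4\kappa xy}{(x^2-y^2)^2}\Big]f(x)f(y)=0\qquad(|x|\ne|y|).\tag{21}$$

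Fix $x_0\in\mathbb R$ and pair (21) with a test function $\chi(y)$ supported away from $\pm x_0$. Near $x_0$ we obtain a first-order linear equation for $f(x)$ with smooth coefficients. The coefficient of $f'(x)$ is

$$\Big\langle f'(y)-\frac{ky\,f(y)}{x^2-y^2},\ \chi(y)\Big\rangle.$$

Suppose that it vanished at $x_0$ for every $\chi$. Then $f(y)$ would be a multiple of $|x_0^2-y^2|^{-k/2}$ on each component of $\mathbb R\setminus\{\pm x_0\}$. Integrability would force $f=0$.

So $f$ satisfies a nonsingular homogeneous first-order equation near every point. It therefore has a smooth version whose zero set is both open and closed, and this version is strictly positive.

Multiplying (21) by $(x^2-y^2)^2$ and letting $y\to x\ne0$ gives $\kappa=0$. The odd function $a=f'/f$ then satisfies

$$(x^2-y^2)a(x)a(y)+k\big(xa(y)-ya(x)\big)=0.$$

Differentiating in $y$ at zero gives $(1+\lambda x^2)a(x)=-k\lambda x$, where $\lambda=-a'(0)/k$. Smoothness excludes $\lambda<0$, and integrability excludes $\lambda=0$. Hence $f(x)=C(1+\lambda x^2)^{-k/2}$ with $\lambda>0$, as claimed.
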